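# Exact Symmetry from Inexact Data: Rigidity and Sample Complexity of Convex Symmetry Promotion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otto, Zolman, Kutz, and Brunton proposed learning models with unknown Lie group symmetry by penalizing the nuclear norm of the Lie derivative, and supported the proposal with experiments. We prove guarantees of three kinds. **1. Recovering symmetry.** If the penalty has a nearly symmetric subgradient at a model, then the model is *exactly* symmetric under a nearby conjugate group. This holds for every candidate Lie group and every subalgebra closed under adjoints, with a tolerance that does not depend on the model. **2. Training.** Consequently, convex regression on noisy data returns exact symmetries. Stationary points of penalized neural networks are either exactly equivariant or a definite distance from the equivariant weights. **3. Counting samples.** For every group and model, a trace formula locates the phase transition for recovery from Gaussian measurements. For polynomials of degree $d$ in $n$ variables under translations or rotations, the same formula gives the sharp threshold for point samples, which has order $n^{d-1}$.

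## 1 Introduction

Physics has long relied on symmetry being inherited. Pierre Curie (1894) stated the rule as follows, in translation:

> When certain causes produce certain effects, the symmetry elements of the causes must be found in the effects produced.

In machine learning the cause is a finite, noisy data set, which has no symmetry even when the law behind it does. A fitted model is then usually only nearly symmetric, and the difference matters. A nearly invariant Hamiltonian need not conserve momentum. A nearly equivariant vector field does not descend to a quotient. The generators that nearly annihilate a model need not form a Lie algebra.

Otto et al. (2023) proposed that a model should keep each candidate symmetry unless the data give enough evidence against it. They observed that the infinitesimal symmetries of a model $F$ form the nullspace of the operator $L_F:\xi\mapsto\mathcal L_\xi F$, and they penalized its nuclear norm. Their experiments suggest that this penalty saves data. They gave no recovery guarantee, and listed the effects of noise, dimension, and sample size as future work. We answer three questions.

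- **Question 1. Recover.** Does the penalty produce exact symmetry from inexact data?
- **Question 2. Train.** Does this persist for nonconvex models such as neural networks?
- **Question 3. Count.** How many samples does the penalty need?

General theory gives little reason to expect positive answers to the first two. Guarantees for structure selection by a convex penalty usually require a well-separated true model and an "irrepresentable" condition. *Our main theorem needs neither: an approximately symmetric subgradient forces exact symmetry, uniformly over all models.* Since the theorem concerns only the penalty, it applies to any smooth loss.

For the third question, *we give a formula for the sample complexity and prove that it is sharp.* For simple compact symmetry groups, the formula is the number of free parameters plus an explicit cost of convex relaxation. It shows both how much the penalty saves and where the savings stop.

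## 2 Executive summary

Let a Lie group $G$ act linearly on a space of models, and put $R(F)=\|L_F\|_*$. Let $\mathfrak h$ be a subalgebra of symmetries that is closed under adjoints. The learner knows $G$ but not $\mathfrak h$.

### 2.1 Recovering symmetry

There is a constant $c_*>0$ with the following property. If some subgradient of $R$ at $F$ lies within $c_*$ of the $\mathfrak h$-symmetric models, then a conjugate of $\mathfrak h$ annihilates $F$. For example, data that are nearly symmetric about one axis produce a model that is exactly symmetric about a nearby axis.

### 2.2 Training

At a stationary point of $\widehat J+\gamma R$, the vector $-\nabla\widehat J/\gamma$ is a subgradient of $R$. If the population loss is symmetric and the weights are nearly symmetric, this vector is nearly symmetric. The weights are therefore exactly symmetric, up to conjugation.

### 2.3 Counting samples

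A polynomial of degree at most $d$ in $n$ variables has about $n^d/d!$ coefficients. Suppose it depends on $r$ linear features and $d\ge3$. Promoting translation symmetry then requires asymptotically $s\,n^{d-1}/(d\cdot d!)$ Gaussian sample points, for an explicit $s\in[r,rd]$. When $d\ge 4$, promoting rotations instead typically requires twice as many.

## 3 Related work

### 3.1 Recovering symmetry

Cahill et al. (2023) and Moskalev et al. (2022) estimate generators from approximate nullspaces. Tahmasebi and Jegelka (2023) quantify the benefit of a known group in regression. Christie and Aston (2024) adapt to an unknown group by searching over subgroups. Soleymani et al. (2026) recover an unknown subgroup exactly and efficiently when the candidate group is finite and the subgroup has bounded index. Here the candidate subgroups form a continuum, and one convex program selects among them.

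### 3.2 Selecting structure with penalties

Exact selection under irrepresentable conditions is known for the lasso (Zhao and Yu, 2006), the nuclear norm (Bach, 2008), and partly smooth penalties (Lewis, 2002; Vaiter et al., 2018). Daniilidis et al. (2014) treat spectral functions, and Fadili et al. (2018) study degenerate cases. Chen et al. (2023) obtain exactly low-rank features in kernel models from sharpness of the population objective.

These results work near a fixed population solution, and Corollary 2(ii) is a statement of that type. Theorem 1 has no reference solution. It remains uniform where models with different symmetry groups accumulate. Its proof borrows symmetric criticality (Palais, 1979), the variational principle of Ekeland (1974), and the stability of polar factors under multiplicative perturbations (Li, 1997).

### 3.3 Counting samples

Gaussian recovery thresholds are governed by the size of a descent cone (Chandrasekaran et al., 2012; Amelunxen et al., 2014). Our contribution is to evaluate this size for the symmetry penalty. The exponent $d-1$ also occurs for sums of nuclear norms of tensor unfoldings under Gaussian measurements (Mu et al., 2014). For point samples we use the golfing scheme of Gross (2011) and decoupling as in Vershynin (2012).

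Our thresholds describe this convex program and are not lower bounds for all algorithms. For nondegenerate polynomials of few linear features, the specialized method of Chen and Meka (2020) uses far fewer samples.

## 4 Lie derivatives and compatible subalgebras

Let $G$ be a Lie group with Lie algebra $\mathfrak g$ of dimension $p\ge1$. Let $g\mapsto\mathcal K_g$ be a representation on a real vector space $\mathcal F$ of finite dimension $D$, with derivative $\xi\mapsto\mathcal L_\xi$. Elements of $\mathcal F$ may be functions, vector fields, or lists of network weights. Fix inner products on $\mathfrak g$ and $\mathcal F$, and define

$$\boxed{\;L_F\,\xi=\mathcal L_\xi F,\qquad \mathfrak{sym}(F)=\operatorname{Null}(L_F),\qquad R(F)=\|L_F\|_*.\;}$$

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Singular values $\sigma_i$ are in decreasing order. The *polar factor* of a linear map is obtained by replacing its nonzero singular values by $1$. The representation property gives

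$$L_{\mathcal K_gF}=\mathcal K_gL_F\operatorname{Ad}_g^{-1},\qquad L_{\mathcal L_\eta F}=\mathcal L_\eta L_F-L_F\operatorname{ad}_\eta. \tag{1}$$

**Definition.** A subalgebra $\mathfrak h\subset\mathfrak g$ is **compatible** if for each $\eta\in\mathfrak h$ there is $\eta'\in\mathfrak h$ with $\mathcal L_\eta^*=\mathcal L_{\eta'}$ and $\operatorname{ad}_\eta^*=\operatorname{ad}_{\eta'}$.

The following subalgebras are compatible:

- every subalgebra, when $G$ is compact and the inner products are invariant;
- every subalgebra of $\mathfrak{so}(n)$, when $G$ is $\operatorname{SE}(n)$ or $\operatorname{GL}(n)$ and the inner products are rotation invariant;
- every subalgebra closed under transposition, when $\operatorname{GL}(n)$ acts on weight tensors with Frobenius inner products. This includes Lorentz, symplectic, and scaling symmetries.

Put $k=\dim\mathfrak h$ and $\mathcal F^{\mathfrak h}=\{F:\mathfrak h\subset\mathfrak{sym}(F)\}$. Write $F=F^\circ+F^\perp$, where $F^\circ$ is the orthogonal projection onto $\mathcal F^{\mathfrak h}$. Choose $\Lambda\ge1$ and $\lambda\in(0,1]$ such that

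$$\|\mathcal L_\xi\|,\ \|\operatorname{ad}_\xi\|\le\Lambda\|\xi\|,\qquad \big\|L_F|_{\mathfrak h}\big\|_*\ge\lambda\|F^\perp\|$$

for all $\xi$ and $F$. These constants exist by finite dimensionality. The penalty $R$ is $p\Lambda$-Lipschitz.

Give the identity component of $G$ its right-invariant Riemannian metric, and let $|g|$ be the distance from $g$ to the identity.

**Definition.** A model $F$ has **exact symmetry of type $\mathfrak h$** if $\mathcal K_gF\in\mathcal F^{\mathfrak h}$ for some $g\in G$. Equivalently, $\operatorname{Ad}_g^{-1}\mathfrak h\subset\mathfrak{sym}(F)$.

Conjugation must be allowed because noisy data cannot locate a symmetry axis exactly.

## 5 Recovering exact symmetry from subgradients

In Theorem 1, Corollary 2, and Section 6, $\mathfrak h$ is compatible and

$$\kappa=C_0\,(p\Lambda/\lambda)^2,\qquad c_*=\kappa^{-p-3},$$

where $C_0$ is an absolute constant fixed in Appendix B. The following is our main result.

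**Theorem 1.** *Let $F\in\mathcal F$ and $\epsilon>0$, and suppose some $Z\in\partial R(F)$ satisfies $\|Z^\perp\|\le\epsilon$. If $\epsilon\le c_*$, then*

$$\boxed{\;\mathcal K_gF\in\mathcal F^{\mathfrak h}\quad\text{for some }g\text{ with }|g|\le2\kappa^{p+1}\epsilon.\;}$$

*More precisely, let $m$ be the number of indices $i\le p-k$ with $0<\sigma_i(L_F)\le\|F^\perp\|/\epsilon$. Then $\epsilon\le\kappa^{-m-3}$ suffices, and $|g|\le2\kappa^{m+1}\epsilon$. The proof is in Appendix B.*

The difficulty is that $F$ may break other symmetries by arbitrarily small amounts and at many different scales, so a local expansion of $R$ is not uniformly valid. We instead move $F$ along its orbit in steps. Each step either reaches $\mathcal F^{\mathfrak h}$ or exhibits a singular value of $L_F$ at a new scale. The second outcome can occur at most $m$ times.

The simplest application is to the convex denoiser

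$$\operatorname{prox}_{\gamma R}(Y)=\arg\min_F\ \tfrac12\|F-Y\|^2+\gamma R(F).$$

**Corollary 2.** *Let $\gamma>0$ and $\widehat F=\operatorname{prox}_{\gamma R}(Y)$.*

*(i) If $\|Y^\perp\|\le c_*\gamma$, then $\widehat F$ has exact symmetry of type $\mathfrak h$.*

*(ii) Suppose $\mathfrak h=\mathfrak{sym}(F_*)\ne\mathfrak g$, and let $\sigma$ be the least nonzero singular value of $L_{F_*}$. If*
$$\kappa^3\|Y-F_*\|\le\gamma\le\sigma/\kappa,$$
*then $\mathfrak{sym}(\widehat F)$ is conjugate to $\mathfrak h$ and $\|\widehat F-F_*\|\le2p\Lambda\gamma$. The proof is in Appendix A.*

Part (i) turns the parsimony principle of Otto et al. into a theorem: a symmetry type is lost only if the input is farther than $c_*\gamma$ from having it. There is no condition on signal strength.

Part (ii) has polynomial constants and accepts any preliminary estimate $Y$. Suppose $Y$ has error of order $N^{-1/2}$ in probability, and choose $\gamma\to0$ with $\sqrt N\gamma\to\infty$. Then the symmetry algebra is recovered up to conjugacy with probability tending to one. The sampling distribution need not be symmetric.

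Some hypothesis on $\mathfrak h$ is necessary. The following failure occurs for every choice of inner products.

**Proposition 3.** *Let $\operatorname{SE}(2)$ act on polynomials in $(x,y)$ of degree at most three, with arbitrary inner products. For all real $s$ with at most one exception,*
$$\mathfrak{sym}\big(\operatorname{prox}_{\gamma R}(x^2+\gamma s\,xy^2)\big)=\{0\}$$
*for all sufficiently small $\gamma>0$. The proof is in Appendix A.*

Thus the translation symmetry of $x^2$ can be destroyed by noise that is arbitrarily small relative to $\gamma$.

**Remark (Approximate inner products).** Computing the inner product on the range of $L_F$ by quadrature replaces $R$ by $\widetilde R(F)=\|e^SL_F\|_*$, with $S$ symmetric. If $\|S\|\le1$, Lemma 10 shows that $\widetilde R-R$ is $Cp\Lambda\|S\|$-Lipschitz. Their subdifferentials are then within that distance of each other. Theorem 1 therefore applies to subgradients of $\widetilde R$ after adding $Cp\Lambda\|S\|$ to $\epsilon$.

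## 6 Training exactly equivariant models

Let $J$ be a differentiable population loss with $J\circ\mathcal K_{\exp\eta}=J$ for all $\eta\in\mathfrak h$. Let $\widehat J$ be a differentiable empirical loss, which need not have any symmetry. On the ball $\mathbb B=\{\|F\|\le\rho\}$, assume that $\nabla J$ is $\beta$-Lipschitz and that

$$\|\nabla\widehat J-\nabla J\|\le\nu.$$

For smooth losses and $N$ independent bounded observations, $\nu$ has order $N^{-1/2}$ in probability. Call $F$ *stationary* if $-\nabla\widehat J(F)\in\gamma\,\partial R(F)$.

**Theorem 4.** *Under these assumptions:*

*(i) If $\nu\le c_*\gamma/2$, every stationary $F\in\mathbb B$ either has exact symmetry of type $\mathfrak h$ or satisfies $\|F^\perp\|>c_*\gamma/(2\beta)$.*

*(ii) Suppose $J$ is convex with $\beta$-Lipschitz gradient on all of $\mathcal F$. If $\nu+\sqrt{\beta\rho\nu}\le c_*\gamma$, every stationary $F\in\mathbb B$ has exact symmetry of type $\mathfrak h$. If $J$ is also $\alpha$-strongly convex, then $\nu(1+\sqrt{\beta/\alpha})\le c_*\gamma$ suffices.*

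*(iii) Let $F_0\in\mathcal F^{\mathfrak h}$ and $F_{j+1}=\operatorname{prox}_{a\gamma R}(F_j-a\nabla\widehat J(F_j))$, with step size $a>0$. If $F_0,\dots,F_{t-1}\in\mathbb B$ and $t(1+a\beta)^t\nu\le c_*\gamma$, then $F_t$ has exact symmetry of type $\mathfrak h$.*

*The proof is in Appendix A.*

Parts (i) and (iii) assume neither convexity nor identifiability. Any $G$-symmetric initialization is allowed in (iii), so it can be chosen without knowing $\mathfrak h$.

These statements cover the equivariance-promoting networks of Otto et al. There $F$ is the list of affine and quadratic maps in all blocks, $\mathcal K_g$ transforms each map, and $L_F$ is the stacked operator they penalize. Transforming every block transforms the whole network. Hence $J$ is invariant whenever the data distribution and the per-sample loss are invariant, and exactly symmetric weights give an exactly equivariant network.

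## 7 Counting samples with a trace formula

We now recover $F_*$ from $N$ noiseless linear measurements by solving

$$\operatorname*{minimize}_{F\in\mathcal F}\ R(F)\quad\text{subject to}\quad\langle w_i,F\rangle=\langle w_i,F_*\rangle,\quad i=1,\dots,N. \tag{2}$$

### 7.1 Arbitrary groups and Gaussian measurements

Let $\mathfrak h=\mathfrak{sym}(F_*)$ have dimension $k$, with $0<k<p$. Compatibility is not assumed. Let $Q$ be the polar factor of $L_{F_*}$. Define $Z_*\in\mathcal F$ and a linear map $\mathcal B$ by

$$\langle Z_*,h\rangle=\langle Q,L_h\rangle,\qquad \mathcal Bh=(I-QQ^*)L_h|_{\mathfrak h}.$$

The subdifferential formula for the nuclear norm (Watson, 1992) gives

$$\partial R(F_*)=\{Z_*+\mathcal B^*W:\|W\|\le1\},\qquad R'(F_*;h)=\langle Z_*,h\rangle+\|\mathcal Bh\|_*. \tag{3}$$

For a positive definite operator $A$ on $\mathfrak h$, set $\mathcal B_Ah=(\mathcal Bh)A^{-1/2}$ and $M_A=(I+\mathcal B_A^*\mathcal B_A)^{-1}$. Define

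$$\boxed{\;\mathcal N(F_*)=\sup\big\{\operatorname{Tr}M_A\ :\ A\succ0,\ \operatorname{Tr}A\le\langle Z_*,M_AZ_*\rangle\big\}.\;} \tag{4}$$

This is a concave maximization over $k\times k$ matrices.

**Theorem 5.** *Let the $w_i$ be independent standard Gaussian vectors in $\mathcal F$. There is an absolute $c>0$ such that, for every $t>0$, each of the following holds with probability at least $1-4e^{-ct^2}$.*

*(i) If $\sqrt N\ge\sqrt{\mathcal N(F_*)}+7k^{3/2}+t$, then $F_*$ is the unique solution of (2).*

*(ii) If $\sqrt N\le\sqrt{\mathcal N(F_*)}-2-t$, then $F_*$ is not a solution of (2).*

*The proof is in Appendix C.*

The transition is therefore sharp whenever $\mathcal N(F_*)\gg k^3$. Write $\zeta=\|Z_*\|$ and $T=\operatorname{Null}(\mathcal B)$, and let $\Delta_{\mathfrak h}=\sum_i\mathcal L_{\eta_i}^*\mathcal L_{\eta_i}$ for an orthonormal basis $\{\eta_i\}$ of $\mathfrak h$.

**Corollary 6.** *Suppose $G$ is compact, the inner products are invariant, and $\mathfrak h$ is simple or one-dimensional. Then $T=\mathcal F^{\mathfrak h}+\operatorname{Range}(L_{F_*})$ and*

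$$\mathcal N(F_*)=\dim T+\sum_j\frac{\zeta^2}{\zeta^2+k\mu_j}, \tag{5}$$

*where the $\mu_j$ are the eigenvalues of the Casimir operator $\Delta_{\mathfrak h}$ on $T^\perp$. The proof is in Appendix A.*

The first term counts the parameters of a symmetric model and of its orientation. The sum is the cost of convex relaxation. Since $\mu_j\le k\Lambda^2$ and $\zeta\ge R(F_*)/\|F_*\|$, a fixed group saves at most a constant factor whenever $R(F_*)$ is comparable to $\Lambda\|F_*\|$.

### 7.2 Polynomials and point samples

Let $\mathcal F$ consist of the polynomials of degree at most $d$ on $\mathbb R^n$, with the standard Gaussian $L^2$ inner product. The measurements in (2) are now the values $F_*(z_i)$ at independent standard Gaussian points. Fix $d$ and $r\ge1$, let $n\to\infty$, and consider any sequence of targets in one of two cases.

- **(T)** $G=(\mathbb R^n,+)$ with the Euclidean inner product, $d\ge3$, and $\mathfrak{sym}(F_*)$ has codimension $r$. Put $\ell=d$.
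- **(R)** $G=\operatorname{SO}(n)$ with the Frobenius inner product, $d\ge4$, and $\mathfrak{sym}(F_*)$ is the algebra $\mathfrak{so}(n-r)$ fixing an $r$-dimensional subspace. Put $\ell=d(d+n-r-2)/2$.

These cases are modeled on the functions of linear and radial features tested by Otto et al., who sampled from a cube and used translations or $\operatorname{SE}(n)$.

**Theorem 7.** *In both cases,*

$$\boxed{\;N_*:=\frac{\zeta^2D}{k\ell}=(1+o(1))\,\mathcal N(F_*)=\Theta(n^{d-1}).\;}$$

*Fix $\varepsilon\in(0,1)$. With probability tending to one, $F_*$ is the unique solution of (2) if $N\ge(1+\varepsilon)N_*$, and is not a solution if $N\le(1-\varepsilon)N_*$. The proof is in Appendix D.*

**Corollary 8.** *Let $F_*(x)=\varphi(x_1,\dots,x_r)$, where $\varphi$ is a fixed polynomial of degree at most $d$ and $S=\mathbb E[\nabla\varphi\nabla\varphi^T]$ is invertible. In case (T),*

$$N_*\sim\frac{s(\varphi)}{d\cdot d!}\,n^{d-1},\qquad s(\varphi)=r+\mathbb E\operatorname{Tr}\big[(S^{-1/2}\nabla^2\varphi)^2\big]\in[r,rd].$$

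*If $d\ge4$ and $\varphi$ has no continuous rotational symmetry, case (R) also applies, and its threshold is asymptotically twice as large. The proof is in Appendix A.*

## 8 Conclusion

For compatible subalgebras, the nuclear norm of the Lie derivative converts approximate symmetry into exact symmetry. This is a property of the penalty itself, and it carries over to regression and to neural networks. The sample complexity is given by (4). For the polynomials above, the saving is one factor of the ambient dimension.

Several limitations remain. The uniform tolerance $c_*$ is exponentially small in $\dim G$, and we do not know whether this is necessary. Theorem 4 does not exclude stationary points far from the symmetric weights, and its guarantee for iterates covers a finite horizon. Lie derivatives do not detect discrete symmetries. Finally, we have proved that (4) governs point samples only in the cases of Theorem 7.

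Proposition 3 suggests a further problem: to find a convex penalty that reliably preserves translation symmetries when rotations are also candidates.

## Appendix A. Proofs of minor results

These proofs use Appendices B and C, which do not depend on them.

**Proof of Corollary 2.** Lemma 9 with $t=0$ gives $R(F^\circ)\le R(F)$, so the proximal map preserves $\mathcal F^{\mathfrak h}$. Both $\operatorname{prox}_{\gamma R}$ and $I-\operatorname{prox}_{\gamma R}$ are $1$-Lipschitz. Comparing the inputs $Y$ and $Y^\circ$ gives

$$\|\widehat F^\perp\|\le\|Y^\perp\|,\qquad\|(Y-\widehat F)^\perp\|\le\|Y^\perp\|. \tag{6}$$

If $Y^\perp=0$, then $\widehat F\in\mathcal F^{\mathfrak h}$. Otherwise apply Theorem 1 with $Z=(Y-\widehat F)/\gamma\in\partial R(\widehat F)$ and $\epsilon=\|Y^\perp\|/\gamma$. This proves (i).

In (ii) we have $\epsilon\le\kappa^{-3}$. Since $\|Z\|\le p\Lambda$, we also have $\|\widehat F-F_*\|\le2p\Lambda\gamma$. Hence
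$$\sigma_{p-k}(L_{\widehat F})\ge\sigma-2p\Lambda^2\gamma>\gamma.$$
By (6), $\|\widehat F^\perp\|\le\epsilon\gamma$, so $m=0$ in Theorem 1. Thus $\mathfrak{sym}(\widehat F)$ contains a conjugate of $\mathfrak h$. Its dimension is at most $k$, so equality holds. ∎

**Proof of Proposition 3.** Put $F_*=x^2$ and $q=xy^2$. Then $\mathfrak{sym}(F_*)$ is spanned by $\partial_y$, and $\operatorname{Range}(L_{F_*})=\operatorname{span}\{x,xy\}$. Therefore $\mathcal Bq=0$.

Write the proximal point as $F_*+\gamma h_\gamma$. Then $h_\gamma$ minimizes
$$\tfrac12\|h-sq\|^2+\gamma^{-1}\big(R(F_*+\gamma h)-R(F_*)\big).$$
These functions are uniformly strongly convex and converge pointwise as $\gamma\to0$. By (3), $h_\gamma$ converges to the minimizer $h(s)$ of $\frac12\|h-sq\|^2+\langle Z_*,h\rangle+\|\mathcal Bh\|_*$. Since $\mathcal Bq=0$, we have $h(s)=h(0)+sq$.

Suppose $F_*+\gamma h_\gamma$ has a nonzero symmetry generator along a sequence $\gamma\to0$. The generator is a translation or a rotation about a point. In the second case, a polynomial of degree at most three has equal coefficients of $x^2$ and $y^2$, which is impossible near $F_*$.

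Thus, for small $\gamma$, the polynomial is $\sum_{i\le3}\varphi_i(x+ay)^i$, with $\varphi_2\to1$ and $\varphi_3\to0$. Its $xy$ coefficient $2a\varphi_2$ is $O(\gamma)$, so its $xy^2$ coefficient $3a^2\varphi_3$ is $o(\gamma)$. The $xy^2$ coefficient of $h(0)+sq$ must therefore vanish. This happens for exactly one $s$. ∎

**Proof of Theorem 4.** Invariance of $J$ gives $\langle\nabla J(F^\circ),\mathcal K_{\exp t\eta}v\rangle=\langle\nabla J(F^\circ),v\rangle$ for all $v$ and $\eta\in\mathfrak h$. Differentiating in $t$ and using compatibility gives $\nabla J(F^\circ)\in\mathcal F^{\mathfrak h}$. At a stationary point, $Z=-\nabla\widehat J(F)/\gamma$ therefore satisfies

$$\gamma\|Z^\perp\|\le\nu+\|\nabla J(F)-\nabla J(F^\circ)\|. \tag{7}$$

The last term is at most $\beta\|F^\perp\|$, so Theorem 1 proves (i).

For (ii), Lemma 9 gives $\langle Z,F^\perp\rangle\ge R(F)-R(F^\circ)\ge0$. Consequently
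$$\langle\nabla J(F)-\nabla J(F^\circ),F^\perp\rangle\le\nu\|F^\perp\|.$$
Cocoercivity of the gradient of a smooth convex function now gives $\|\nabla J(F)-\nabla J(F^\circ)\|^2\le\beta\nu\|F^\perp\|$. We always have $\|F^\perp\|\le\rho$. Under strong convexity, the last display also gives $\|F^\perp\|\le\nu/\alpha$. Insert either bound in (7) and apply Theorem 1.

For (iii), put $Y_j=F_j-a\nabla\widehat J(F_j)$. By (6),
$$\|F_{j+1}^\perp\|\le\|Y_j^\perp\|\le(1+a\beta)\|F_j^\perp\|+a\nu.$$
Hence $\|Y_{t-1}^\perp\|\le at(1+a\beta)^t\nu\le c_*a\gamma$, and Corollary 2(i) applies. ∎

**Proof of Corollary 6.** Lemma 9, applied at $F_*$, shows that $Z_*\in\mathcal F^{\mathfrak h}$ and that $\mathcal Bh=L_{(I-QQ^*)h}|_{\mathfrak h}$. This identifies $T$ and gives $\mathcal B^*\mathcal B=\Delta_{\mathfrak h}$ on $T^\perp$.

Since $\mathcal BZ_*=0$, the constraint in (4) is $\operatorname{Tr}A\le\zeta^2$. By (12), the objective is increasing and concave in $A$. It is also invariant under the stabilizer of $F_*$, which acts irreducibly on $\mathfrak h$. Averaging over this group shows that $A=(\zeta^2/k)I$ is optimal, which gives (5). ∎

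**Proof of Corollary 8.** Put $u=S^{-1/2}\nabla\varphi$. For translations, $Q$ sends the generator $\partial_j$ to $u_j$ for $j\le r$. Hence $Z_*$ equals
$$Z_{\rm T}=\sum_{j\le r}(x_ju_j-\partial_ju_j).$$
Gaussian integration by parts gives $\|Z_{\rm T}\|^2=\mathbb E\|u\|^2+\mathbb E\operatorname{Tr}[(\nabla u)^2]=s(\varphi)$. The trace is nonnegative because $S^{-1/2}\nabla^2\varphi$ is similar to a symmetric matrix. Also $\|Z_{\rm T}\|^2=\langle Q,L_{Z_{\rm T}}\rangle\le\sqrt{rd}\,\|Z_{\rm T}\|$, so $s(\varphi)\in[r,rd]$.

For rotations, the unit generator $(x_a\partial_j-x_j\partial_a)/\sqrt2$, with $j\le r<a$, sends $F_*$ to $x_a\partial_j\varphi/\sqrt2$. These functions have Gram matrix $\frac12S\otimes I$ and are orthogonal to the images of $\mathfrak{so}(r)$. Thus $\mathfrak{sym}(F_*)=\mathfrak{so}(n-r)$, and $Q$ sends this generator to $x_au_j$. With errors measured in $L^2$,

$$Z_*=\frac1{\sqrt2}\sum_{j\le r<a}(x_ju_j-x_a^2\partial_ju_j)+O(1)=\frac n{\sqrt2}Z_{\rm T}+O(\sqrt n).$$

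Substituting into $N_*=\zeta^2D/(k\ell)$ proves both formulas. ∎

## Appendix B. Proof of Theorem 1

We first bound the growth of $R$ away from $\mathcal F^{\mathfrak h}$ from below.

**Lemma 9.** *Let $\mathfrak h$ be compatible and $F\in\mathcal F$. Put $f=F^\perp$ and $L_0=L_{F^\circ}$, and let $Q$ be the polar factor of $L_0$. For $s\ge0$, let $\Pi_s$ project onto the left singular vectors of $L_0$ with singular values greater than $s$. Then $\Pi_s$ commutes with $\mathcal L_\eta$ for $\eta\in\mathfrak h$, and $\langle Q,L_h\rangle=0$ for all $h\perp\mathcal F^{\mathfrak h}$. Moreover, for $0\le t\le1$,*

$$R(F)\ge R(F^\circ)+t\lambda\|(I-\Pi_s)f\|-t^2ps. \tag{8}$$

*Proof.* Call $X:\mathfrak g\to\mathcal F$ an *intertwiner* if $\mathcal L_\eta X=X\operatorname{ad}_\eta$ for all $\eta\in\mathfrak h$. By (1), $L_0$ is an intertwiner. Taking adjoints in its relation for $\eta'$ gives $L_0^*\mathcal L_\eta=\operatorname{ad}_\eta L_0^*$. Hence $L_0L_0^*$ and its spectral projections commute with each $\mathcal L_\eta$. It follows that $Q$ and $\Pi_sQ$ are intertwiners.

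For any intertwiner $X$ and any $v\in\mathcal F$, (1) gives
$$\langle X,L_{\mathcal L_\eta v}\rangle=\langle\mathcal L_{\eta'}X-X\operatorname{ad}_{\eta'},\,L_v\rangle=0.$$
By compatibility, the vectors $\mathcal L_\eta v$ span $(\mathcal F^{\mathfrak h})^\perp$. Thus $\langle X,L_h\rangle=0$ on that subspace.

Let $P_{\mathfrak h}$ project onto $\mathfrak h$, and put $f_1=(I-\Pi_s)f$. Since $\Pi_s$ is self-adjoint and preserves $\mathcal F^{\mathfrak h}$, we have $f_1\perp\mathcal F^{\mathfrak h}$. Let $W$ be the polar factor of $L_{f_1}P_{\mathfrak h}=(I-\Pi_s)L_fP_{\mathfrak h}$, and set
$$X=\Pi_sQ+\sqrt{1-t^2}\,(I-\Pi_s)Q+tW.$$
We have $QW^*=0$, because $Q$ vanishes on $\mathfrak h$, and $WW^*\preceq I-\Pi_s$. Therefore
$$XX^*=\Pi_s+(1-t^2)(\Pi_0-\Pi_s)+t^2WW^*\preceq I.$$
The first two terms of $X$ are intertwiners, so they are orthogonal to $L_f$. The third is orthogonal to $L_0$. Writing $\sigma_i=\sigma_i(L_0)$, duality of the nuclear and operator norms gives
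$$R(F)\ge\langle X,L_0+L_f\rangle=\sum_{\sigma_i>s}\sigma_i+\sqrt{1-t^2}\sum_{\sigma_i\le s}\sigma_i+t\|L_{f_1}P_{\mathfrak h}\|_*.$$
Now use $1-\sqrt{1-t^2}\le t^2$ and the definition of $\lambda$. ∎

The penalty need not be $G$-invariant. The next lemma controls its variation without any lower bound on singular values.

**Lemma 10.** *Let operators $U(t)$ on $\mathcal F$ and $V(t)$ on $\mathfrak g$ solve $\dot U=a(t)U$ and $\dot V=Vb(t)$, starting from the identity. Suppose $\omega=\int_0^1(\|a\|+\|b\|)\,dt\le1$. Then*
$$X\mapsto\|U(1)XV(1)\|_*-\|X\|_*$$
*is $C\sqrt p\,\omega$-Lipschitz in Hilbert–Schmidt norm, for an absolute constant $C$.*

*Proof.* The function is Lipschitz, so it suffices to bound its gradient at matrices $X$ of full rank. After transposing if necessary, $X$ is injective and has at most $p$ columns. Write $UXV=QP$ with $Q^*Q=I$ and $P\succ0$. The gradient of $X\mapsto\|UXV\|_*$ is $U^*QV^*$, and
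$$\frac d{dt}(U^*QV^*)=U^*(a^*Q+\dot Q+Qb^*)V^*.$$
Differentiating $UXV=QP$ gives $\dot QP+Q\dot P=aQP+QPb$. Put $\Omega=Q^*\dot Q$, which is skew, and $E=Q^*aQ-b^*$. Then
$$(I-QQ^*)\dot Q=(I-QQ^*)aQ,\qquad \Omega P+P\Omega=EP-PE^*.$$
In an eigenbasis of $P$, with eigenvalues $\sigma_i$, the second identity reads
$$\Omega_{ij}=\frac{\sigma_jE_{ij}-\sigma_iE_{ji}}{\sigma_i+\sigma_j}.$$
Hence $\|\Omega\|_{\rm HS}\le\sqrt2\|E\|_{\rm HS}$ and $\|\dot Q\|_{\rm HS}\le3\sqrt p\,(\|a\|+\|b\|)$. Integrate in $t$, using $\|U\|\|V\|\le e^\omega$. ∎

The next bound complements (8) from above.

**Lemma 11.** *There is an absolute $C_1\ge1$ for which the following holds with $B=C_1p\Lambda^2$. Suppose $Z\in\partial R(F)$, $\|Z^\perp\|\le\epsilon$, and $|g|\le1/(2\Lambda)$. Put $F'=\mathcal K_gF$ and $f=(F')^\perp$. Then*

$$R(F')-R(F'-f)\le(\epsilon+B|g|)\|f\|. \tag{9}$$

*Moreover, $\frac13\sigma_i(L_{F'})\le\sigma_i(L_F)\le3\sigma_i(L_{F'})$ for all $i$.*

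*Proof.* Take a minimizing geodesic $\dot g(t)=\xi(t)g(t)$ from the identity to $g$. Then $U=\mathcal K_{g(t)}$ and $V=\operatorname{Ad}_{g(t)}^{-1}$ satisfy the hypotheses of Lemma 10, with $a=\mathcal L_\xi$, $b=-\operatorname{ad}_\xi$, and $\omega\le2\Lambda|g|$. These operators and their inverses have norm at most $e^{1/2}$. Together with (1), this proves the claim about singular values.

Put $\tilde f=\mathcal K_g^{-1}f$, so that $\|\tilde f-f\|\le2\Lambda|g|\|f\|$. Since $\|Z\|\le p\Lambda$,
$$R(F)-R(F-\tilde f)\le\langle Z,\tilde f\rangle\le(\epsilon+2p\Lambda^2|g|)\|f\|.$$
By (1) and Lemma 10, the left side differs from that of (9) by at most $C\sqrt p\,\omega\|L_{\tilde f}\|_{\rm HS}\le4Cp\Lambda^2|g|\|f\|$. ∎

**Proof of Theorem 1.** Take $C_0=2400\,C_1$, so that $\kappa=2400\,pB/\lambda^2$. Since $m\le p$, it suffices to prove the more precise statement. Put
$$\delta(g)=\|(\mathcal K_gF)^\perp\|,\qquad\theta_j=\kappa^{j+1}\epsilon\quad(0\le j\le m+1).$$
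Every $\theta_j$ is at most $1/\kappa$.

*Step 1: moving along the orbit.* Let $g_0$ be the identity. Write $\delta_j=\delta(g_j)$ and $\tau_j=\delta_j/\theta_j$. If $j\le m$ and $\delta_j>0$, let $g_{j+1}$ minimize
$$g\mapsto\delta(g)+\tau_j\operatorname{dist}(g,g_j).$$
A minimizer exists because closed metric balls are compact. Comparison with $g=g_j$ gives $\delta_{j+1}\le\delta_j$ and $\operatorname{dist}(g_{j+1},g_j)\le\theta_j$. Thus
$$|g_{j+1}|\le2\theta_j\le1/(2\Lambda).$$
If some $\delta_j$ with $j\le m+1$ vanishes, the theorem holds with $g=g_j$. Suppose instead that they are all positive.

Fix $j\le m$. Let $f$, $L_0$, and $\Pi_s$ be the objects of Lemma 9 for $F'=\mathcal K_{g_{j+1}}F$, so that $\|f\|=\delta_{j+1}$. Note that

$$\Lambda\|f\|=\Lambda\theta_{j+1}\tau_{j+1}\le\tau_{j+1}<\tau_j. \tag{10}$$

*Step 2: the component of $f$ at large singular values is small.* Differentiate $\delta$ along $\exp(t\xi)g_{j+1}$. Minimality of $g_{j+1}$ gives
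$$|\langle f,L_0\xi+\mathcal L_\xi f\rangle|\le\tau_j\|f\|\|\xi\|.$$
By (10), $\|L_0^*f\|\le2\tau_j\|f\|$. Therefore $\|\Pi_{4\tau_j}f\|\le\|f\|/2$.

*Step 3: the component of $f$ at small singular values is small.* The right side of (9) is at most $3B\theta_j\|f\|$. Combine this with (8), choosing
$$t=\frac{12B\theta_j}\lambda\le1,\qquad s=\frac{\lambda\|f\|}{4pt}=50\,\tau_{j+1}.$$
We obtain
$$\lambda\|(I-\Pi_s)f\|\le\frac{3B\theta_j\|f\|}t+tps=\frac\lambda2\|f\|.$$

*Step 4: counting scales.* If $L_0$ had no singular value in $(50\tau_{j+1},4\tau_j]$, then $\Pi_s\preceq\Pi_{4\tau_j}$. Steps 2 and 3 would then give $\|f\|^2\le\|f\|^2/2$, which is impossible. So some $\sigma_i(L_0)$ lies in that interval, and $i\le p-k$ because $L_0$ vanishes on $\mathfrak h$.

By (10), $\sigma_i(L_{F'})$ lies in $(49\tau_{j+1},5\tau_j]$. Lemma 11 then gives

$$\sigma_i(L_F)\in(15\tau_{j+1},\,15\tau_j]. \tag{11}$$

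For $j=0,\dots,m$, these intervals are disjoint and lie in $(0,15\tau_0]\subset(0,\|F^\perp\|/\epsilon]$. They provide $m+1$ distinct indices $i\le p-k$, contradicting the definition of $m$. ∎

## Appendix C. Proof of Theorem 5

Let $w$ be standard Gaussian in $\mathcal F$. The *statistical dimension* of a closed convex cone is the expected squared norm of the projection of $w$ onto it. We use the following consequence of Amelunxen et al. (2014, Theorem 7.1). If a closed convex cone in $\mathbb R^D$ is not a subspace and has statistical dimension $\delta$, then a uniformly random subspace of codimension at least $\delta+u$, with $u\ge0$, meets it nontrivially with probability at most
$$4\exp\big(-cu^2/(\min\{\delta,D-\delta\}+u)\big).$$

Let $\mathcal C$ be the cone generated by $\partial R(F_*)$. It is closed and pointed, because $\partial R(F_*)$ is compact and each subgradient has inner product $R(F_*)>0$ with $F_*$. Put
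$$\Phi(w)=\operatorname{dist}(w,\mathcal C),\qquad\bar\delta=\mathbb E\,\Phi(w)^2.$$
The polar cone $\{h:R'(F_*;h)\le0\}$ has statistical dimension $\bar\delta$, and $\mathcal C$ has statistical dimension $D-\bar\delta$.

Recovery is unique if the nullspace of the measurements meets the polar cone only at zero. If $F_*$ solves (2), then the span of the measurements meets $\mathcal C$ nontrivially. Applying the cited bound to these two cones reduces the theorem to
$$\sqrt{\mathcal N}-2\le\sqrt{\bar\delta}\le\sqrt{\mathcal N}+7k^{3/2},\qquad\mathcal N=\mathcal N(F_*).$$

We use the Gaussian Poincaré inequality $\operatorname{Var}\phi(w)\le\mathbb E\|\nabla\phi(w)\|^2$ and the ridge regression identity

$$\langle y,M_Ay\rangle=\min_W\ \|y-\mathcal B^*W\|^2+\operatorname{Tr}(AW^*W). \tag{12}$$

In particular, $\langle y,M_Ay\rangle$ is concave and increasing in $A$.

*Lower bound.* Let $A$ be feasible in (4). Each point of $\mathcal C$ has the form $\tau Z_*+\mathcal B^*W$ with $\|W\|\le\tau$. Apply (12) with $y=w-\tau Z_*$ and use feasibility:
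$$\|w-\tau Z_*-\mathcal B^*W\|^2\ge\langle w,M_Aw\rangle-2\tau\langle w,M_AZ_*\rangle.$$
For one of $w$ and $-w$, the inner product with $M_AZ_*$ is nonpositive. Hence
$$\langle w,M_Aw\rangle^{1/2}\le\Phi(w)+|\Phi(w)-\Phi(-w)|.$$
The difference $\Phi(w)-\Phi(-w)$ is centered and $2$-Lipschitz. Taking $L^2$ norms gives $\sqrt{\operatorname{Tr}M_A}\le\sqrt{\bar\delta}+2$.

*Upper bound.* Put $b=2\sqrt{k\mathcal N}$, and maximize $\operatorname{Tr}M_A+b\log\det A$ over the feasible set of (4). Since $\mathcal BF_*=0$, we have $\langle Z_*,M_AZ_*\rangle\ge R(F_*)^2/\|F_*\|^2>0$. The concave constraint is therefore strictly feasible for small $A$. The feasible set is bounded and the barrier excludes singular limits. So a maximizer $A\succ0$ exists and has a Lagrange multiplier $\tau^2\ge0$.

Write $M=M_A$ and $V(y)=\mathcal B_AMy$. Then
$$\|V(y)\|_{\rm HS}^2=\langle y,(M-M^2)y\rangle\le\|y\|^2/4.$$
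The gradient of $\langle y,M_Ay\rangle$ with respect to $A$ is $A^{-1/2}V(y)^*V(y)A^{-1/2}$. Stationarity thus reads

$$\mathbb E\,V(w)^*V(w)+\tau^2V(Z_*)^*V(Z_*)+bI=\tau^2A. \tag{13}$$

Take traces and use complementary slackness:

$$\operatorname{Tr}M^2+\tau^2\|MZ_*\|^2=\operatorname{Tr}M+bk\le(\sqrt{\mathcal N}+k^{3/2})^2. \tag{14}$$

Let $w'$ be the projection of $w$ onto the subspace $\{v:V(Z_*)^*V(v)=0\}$, which has codimension at most $k^2$. Put $S=V(w')^*V(w')$. Independence of $w'$ and $w-w'$ gives $\mathbb ES\preceq\mathbb EV(w)^*V(w)$. Each column of $V(w')$ is a linear function of $w$ of norm at most $1/2$. The Poincaré inequality therefore gives $\operatorname{Var}S_{ij}\le\frac12\mathbb E(S_{ii}+S_{jj})$, and so
$$\mathbb E\|S-\mathbb ES\|_{\rm HS}^2\le k\mathcal N=b^2/4.$$
Hence $S\preceq\mathbb ES+bI$ with probability at least $3/4$.

Set $y=w'-\tau Z_*$ and $W=V(y)A^{-1/2}$. The cross terms in $V(y)^*V(y)$ vanish by the choice of $w'$. On the event above, (13) thus gives $\|W\|\le\tau$. Since $\mathcal B^*W=y-My$, on this event
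$$\Phi(w)\le\Psi(w):=\|w-w'\|+\|My\|.$$
By (14), $\mathbb E\Psi\le k+\sqrt{\mathcal N}+k^{3/2}$.

The function $\Phi-\Psi$ is $3$-Lipschitz and is nonpositive with probability at least $3/4$. Chebyshev's inequality gives $\mathbb E(\Phi-\Psi)\le\sqrt{12}<4$. Finally,
$$\sqrt{\bar\delta}\le\mathbb E\Phi+1\le\sqrt{\mathcal N}+k^{3/2}+k+5\le\sqrt{\mathcal N}+7k^{3/2}.\qquad∎$$

## Appendix D. Proof of Theorem 7

Constants may depend on $d,r,\varepsilon$. The symbol $\Upsilon$ denotes a factor $C(\log n)^C$ that may change between occurrences. All matrix sizes and sample counts below are polynomial in $n$.

### D.1 Probabilistic tools

We use two published inequalities.

**Hypercontractivity** (Janson, 1997, Chapter 5). A vector-valued polynomial $P$ of degree at most $q$ in Gaussian variables satisfies $\|P\|_{L^s}\le(s-1)^{q/2}\|P\|_{L^2}$ for $s\ge2$. For polynomially many polynomials of bounded degree, this implies

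$$\mathbb E\|P_1\|^2\|P_2\|^2\le C\,\mathbb E\|P_1\|^2\,\mathbb E\|P_2\|^2,\qquad\mathbb E\max_i\|P_i\|^2\le\Upsilon\max_i\mathbb E\|P_i\|^2. \tag{15}$$

**Matrix moment inequality** (Tropp, 2016, Theorem I). Let $S_i$ be independent centered random matrices, and let $v=\max\{\|\sum\mathbb ES_iS_i^*\|,\|\sum\mathbb ES_i^*S_i\|\}$. Then

$$\Big(\mathbb E\big\|\textstyle\sum_iS_i\big\|^2\Big)^{1/2}\le\Upsilon\Big(\sqrt v+\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}\Big). \tag{16}$$

**Lemma 12.** *Let $X_i$ be independent centered matrices with $K$ columns, whose entries are Gaussian polynomials of bounded degree. Put $X=\sum X_i$ and $\Sigma=\sum X_i^*X_i$. Suppose $\mathbb E\langle u,Xv\rangle^2\le b^2$ for all unit $u,v$, and $\|\mathbb EX_iX_i^*\|\le b^2$ for all $i$. Then*
$$\mathbb E\|X^*X-\Sigma\|\le\Upsilon\big(b\sqrt{K\,\mathbb E\|\Sigma\|}+b^2K\big).$$

*Proof.* Let $I$ be a uniformly random subset of the indices, and put $X_I=\sum_{i\in I}X_i$. Then $X^*X-\Sigma=4\,\mathbb E_I[X_I^*X_{I^c}]$.

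Condition on $I$ and $X_I$, and put $S_j=X_I^*X_j$ for $j\notin I$. For unit $u,v$, we have $\sum_j\mathbb E\langle u,S_jv\rangle^2\le b^2\|X_I\|^2$. These matrices are $K\times K$, so the variance parameter in (16) is at most $Kb^2\|X_I\|^2$. The second hypothesis gives the same bound for each $\mathbb E\|S_j\|_{\rm HS}^2$.

Now use (15), (16), and Jensen's inequality $\mathbb E\|X_I\|\le\mathbb E\|X\|$. With $a^2=\mathbb E\|X\|^2$, they give
$$\mathbb E\|X^*X-\Sigma\|\le\Upsilon b\sqrt K\,a.$$
In particular $a^2\le\mathbb E\|\Sigma\|+\Upsilon b\sqrt K\,a$, so $a\le\sqrt{\mathbb E\|\Sigma\|}+\Upsilon b\sqrt K$. Substituting proves the lemma. ∎

### D.2 Structure of the two cases

Choose coordinates so that $\mathfrak h$ acts on the last $n-r$ variables. For large $n$, the group $\operatorname O(n-r)$ fixes $\mathcal F^{\mathfrak h}$ pointwise, preserves the inner products, and acts irreducibly on $\mathfrak h$.

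In case (R), the proof of Corollary 6 gives $Z_*\in\mathcal F^{\mathfrak h}$ and $T=\mathcal F^{\mathfrak h}+\operatorname{Range}(L_{F_*})$.

In case (T), $\operatorname{Range}(L_{F_*})$ is spanned by $r$ polynomials $u_j$ in the first $r$ variables, each of degree less than $d$. Gaussian integration by parts gives $Z_*\in\mathcal F^{\mathfrak h}$ and $\langle\partial_ah,u_j\rangle=\langle h,x_au_j\rangle$ for $a>r$. Here $T=\mathcal F^{\mathfrak h}\oplus\operatorname{span}\{x_au_j:a>r\}$.

In both cases, therefore, $\dim T=O(n)$, $Z_*\in T$, and $\mathcal Bh=L_h|_{\mathfrak h}$ for $h\perp T$. The operator $\Delta=\mathcal B^*\mathcal B$ agrees with $\Delta_{\mathfrak h}$ on $T^\perp$.

In the last $n-r$ variables, $\Delta_{\mathfrak h}$ is the Hermite number operator in case (T) and half the spherical Laplacian in case (R). Its eigenvalues are $j$ or $j(j+n-r-2)/2$, respectively, for $0\le j\le d$. Thus the nonzero eigenvalues of $\Delta$ lie in $[c\ell,\ell]$.

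The monomials $x_I=\prod_{a\in I}x_a$, with $I\subset\{r+1,\dots,n\}$ and $|I|=d$, are orthonormal eigenvectors with eigenvalue $\ell$. They lie in $T^\perp$, because $T$ is spanned by functions that are even in all but at most one of these variables. There are $D-O(n^{d-1})$ of them. Let $\psi(x)=(x_I)_I$. Only intersecting index sets contribute covariance, so

$$\mathbb E\|\psi\|^2=D\,(1+O(1/n)),\qquad\operatorname{Var}\|\psi\|^2=O(D^2/n). \tag{17}$$

We next estimate $\zeta$. Let $h'$ be the component of $h$ orthogonal to the $G$-invariant polynomials. The same spectral description in all $n$ variables gives $\|L_h\|_{\rm HS}^2\asymp\ell\|h'\|^2$, and we also have $\|L_h\|\le d\|h'\|$. Hence
$$\zeta^2=\langle Q,L_{Z_*}\rangle\le C\sqrt{(p-k)\ell}\;\zeta,\qquad \zeta\|F_*'\|\ge R(F_*)\ge\frac{\|L_{F_*}\|_{\rm HS}^2}{\|L_{F_*}\|}\ge c\ell\|F_*'\|.$$
Since $p-k\asymp\ell\asymp k/n$, we obtain $\zeta\asymp\ell$ and $N_*\asymp n^{d-1}$.

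Averaging over $\operatorname O(n-r)$, as in Corollary 6, gives (5) in both cases. Every term of its sum is $O(1/n)$, and all but $O(n^{d-1})$ terms have $\mu_j=\ell$. Thus $\mathcal N(F_*)=(1+o(1))N_*$.

Below, $\chi_z\in\mathcal F$ represents evaluation at $z$, so $\langle\chi_z,h\rangle=h(z)$.

### D.3 Failure below the threshold

By monotonicity in the samples, take $N=\lfloor(1-\varepsilon)N_*\rfloor$. Apply Lemma 12 to $X_i=\psi(z_i)e_i^T$, with $K=N$ and $b=1$. Here $\Sigma$ is diagonal with entries $\|\psi(z_i)\|^2$. By (15) and (17), $\mathbb E\|\Sigma-DI\|=o(D)$. Since $N=O(D/n)$, the lemma gives $\mathbb E\|X^*X-DI\|=o(D)$.

If $F_*$ solves (2), then (3) provides $a\in\mathbb R^N$ and $\|W\|\le1$ with
$$\sum_ia_i\chi_{z_i}=Z_*+\mathcal B^*W.$$
Take coefficients along the monomials $x_I$ and apply Bessel's inequality:
$$(1-o_P(1))D\|a\|^2\le\|Xa\|^2\le\|\mathcal B^*W\|^2\le k\ell.$$
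Next take the inner product with $Z_*$. By (15) and Chebyshev's inequality, $\sum_iZ_*(z_i)^2=(1+o_P(1))N\zeta^2$, so
$$\zeta^2=\sum_ia_iZ_*(z_i)\le(1+o_P(1))\|a\|\sqrt N\,\zeta.$$
Together these inequalities force $N\ge(1-o_P(1))N_*$. The probability of this event tends to zero.

### D.4 Recovery above the threshold

By monotonicity, take $N=\lceil(1+\varepsilon)N_*\rceil$.

*Step 1: one batch.* For a fixed $q\in T$ and a batch of $N'\asymp n^{d-1}$ points, define
$$Y(q)=\frac1{N'}\sum_iq(z_i)\chi_{z_i},\qquad W(q)=\mathcal B\Delta^+Y(q),$$
where $\Delta^+$ is the pseudoinverse. Let $P_T$ project onto $T$. Then $\mathbb EY(q)=q$ and $Y(q)=P_TY(q)+\mathcal B^*W(q)$. By (15),

$$\mathbb E\|P_TY(q)-q\|^2\le C\frac{\dim T}{N'}\|q\|^2\le\frac Cn\|q\|^2. \tag{18}$$

To bound $W(q)$, take $\|q\|=1$ and set
$$X_i=q(z_i)\,\mathcal B\Delta^+\chi_{z_i},\qquad\Gamma=\mathbb EX_1^*X_1,\qquad v_0=\frac D{k\ell}.$$
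The $X_i$ are centered. By irreducibility, $\mathbb E(\mathcal B\Delta^+\chi_z)^*(\mathcal B\Delta^+\chi_z)$ is a multiple of the identity. Its trace is $\operatorname{Tr}\Delta^+\le CD/\ell$, so (15) gives $\|\Gamma\|\le Cv_0$.

For $q=Z_*/\zeta$, the operator $\Gamma$ is itself a multiple of the identity. Expanding in an eigenbasis of $\Delta$ and using (15) and (17),
$$\operatorname{Tr}\Gamma=\ell^{-1}\mathbb E\big[q^2\|\psi\|^2\big]+O(n^{d-1}/\ell)=(1+o(1))D/\ell.$$
In this case, therefore, $\Gamma=(1+o(1))v_0I$.

For any unit $q\in T$ and unit $\eta\in\mathfrak h$, (15) gives $\mathbb E\|X_i\|_{\rm HS}^2\|X_i\eta\|^2\le Ckv_0^2$. Apply (16) to $X_i^*X_i-\Gamma$. Since $k/N'=O(1/n)$,
$$\mathbb E\big\|\textstyle\sum_iX_i^*X_i-N'\Gamma\big\|\le\Upsilon(\sqrt{N'k}+k)v_0=o(N'v_0).$$

For unit $u$ and $\eta$, the variable $\langle u,X_i\eta\rangle=q(z_i)\,(\Delta^+\mathcal L_\eta^*u)(z_i)$ has second moment at most $C/\ell^2$. Since $k\le N'$, Lemma 12 applies with $K=k$ and $b^2=CN'/\ell^2$. The restrictions on $d$ give
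$$\frac{b^2k}{N'v_0}=\frac{Ck^2}{\ell D}=O(1/n).$$
It follows that $\mathbb E\|W(q)^*W(q)-\Gamma/N'\|=o(v_0/N')$, uniformly over unit $q\in T$. Since $N_*=\zeta^2v_0$, we conclude that

$$\|W(Z_*)\|^2=\frac{N_*}{N'}+o_P(1),\qquad\mathbb E\|W(q)\|^2\le C\frac{\|q\|^2}{\zeta^2}\quad(q\in T). \tag{19}$$

*Step 2: a dual certificate.* Split the sample into $J=d+3$ independent batches. The first has size $\lceil(1+\varepsilon/2)N_*\rceil$, and the others divide the remaining points as evenly as possible. Using batch $j$ to define $Y_j$ and $W_j$, set
$$q_0=Z_*,\qquad q_j=q_{j-1}-P_TY_j(q_{j-1}),\qquad W=\sum_{j=1}^JW_j(q_{j-1}).$$
Then $Z_*-q_J+\mathcal B^*W=\sum_jY_j(q_{j-1})$ is a linear combination of the $\chi_{z_i}$.

Apply (18) conditionally on earlier batches to obtain $\mathbb E\|q_j\|^2\le(C/n)^j\zeta^2$. Since $\zeta=O(n)$, this gives $\sqrt D\,\|q_J\|=o_P(1)$. By (19), the batches after the first contribute $o_P(1)$ to $W$. Hence, for some $\varepsilon'>0$ depending only on $\varepsilon$, we have $\|W\|\le1-\varepsilon'$ with probability tending to one.

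*Step 3: uniqueness.* By (15) and (16), the empirical Gram operator on $T$ differs from the identity by at most $\Upsilon\sqrt{n/N}=o(1)$ in expected norm. So, with probability tending to one, every $h$ vanishing at all sample points satisfies
$$\tfrac12\|P_Th\|^2\le\frac1N\sum_i(h-P_Th)(z_i)^2\le\|h-P_Th\|^2\,\frac1N\sum_i\|\chi_{z_i}\|^2\le O_P(D)\,\|\mathcal Bh\|_*^2.$$
Such an $h$ is orthogonal to $Z_*-q_J+\mathcal B^*W$. By convexity and (3),
$$R(F_*+h)-R(F_*)\ge\langle q_J,h\rangle-\langle W,\mathcal Bh\rangle+\|\mathcal Bh\|_*\ge(\varepsilon'-o_P(1))\|\mathcal Bh\|_*,$$
uniformly in $h$. With probability tending to one, the right side is positive unless $\mathcal Bh=0$. In that case $h\in T$, and the preceding bound forces $h=0$. Thus $F_*$ is the unique solution. ∎
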